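# A Short Proof that Discrete Strategy Evaluation in Parity Games is Completely Local-Global

Claude

*Autonomous unpublished manuscript*

**Abstract**

Björklund, Sandberg, and Vorobyov proved that two evaluations of positional strategies in a finite parity game, their own and that of Vöge and Jurdziński, are Completely Local-Global (CLG) functions. We give a short self-contained proof of this theorem, for both evaluations and arbitrary outdegree.

We let every vertex act on a linearly ordered set by a monotone map that pulls all points towards a point reserved for that vertex. Around a loop, the pull of the largest vertex prevails. This yields a comparison principle, from which all the CLG conditions follow at once. The proof needs no reduction to two-dimensional faces, no rerouting of plays, and no prior correctness theorem for strategy improvement. The same argument covers stopping simple stochastic games.

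**Contents**

1. Introduction
2. Completely Local-Global Functions
3. Operators with a Center
4. Application to Games
5. Conclusions

## 1 Introduction

Strategy improvement solves a parity game by assigning values to the positional strategies of one player and moving from a strategy to a better one. Björklund, Sandberg, and Vorobyov [2] described the landscape in which this search takes place. Their main theorem [2, Theorem 8.3] says that the evaluations of [20] and [1] are *Completely Local-Global*. This means that neighboring strategies have comparable values, and that under every restriction of the player's choices, local maxima and minima are global and form connected sets. Through this theorem their results on multiple switching, subexponential optimization, and LP-type problems apply to parity games.

For discounted games such facts are easy, because the value of a strategy is the fixed point of a monotone contraction. The evaluations of [20, 1] are instead lexicographic records of paths and loops. We show that they too are fixed points of monotone operators, which obey the same comparison principle as contractions. The theorem, restated below as Theorem 4.3, is then a direct consequence.

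The argument relates to earlier work as follows.

**A.** The proof in [2] has four parts.

1. An induction on dimension reduces the claim to two-dimensional faces.
2. Comparability of neighbors and the statement about maxima are imported from [20, 1].
3. Minima are handled in an auxiliary game where one player owns all vertices.
4. Connectivity for the evaluation of [1] is proved by splicing plays, in four cases according to the position of the largest vertex of a loop.

We use none of these steps. Their place is taken by one calculation with integers (Lemma 4.4), and maxima and minima are treated symmetrically. The CLG theory is developed further in [3, 4]. Our step-by-step comparison is with [2].

**B.** The reasoning in Section 3 is the classical reasoning of policy iteration, due to Howard [14], Hoffman and Karp [13], and, for abstract monotone contractions, Denardo [9]. The closest modern treatment we know is by Kozachinskiy [16], who derives Bellman equations and strategy improvement for continuous positional payoffs from monotone maps attached to the edge labels. The parity payoff is not continuous, so that theorem does not apply here. Ohlmann [18] studies strategy improvement through monotonic graphs.

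**C.** Strategy improvement becomes simpler if the game is given a sink or a retreat move and only suitable strategies are admitted. Finite values are then sums along paths; see Björklund and Vorobyov [5], Schewe [19], Luttenberger [17], and Fearnley [10]. The theorem of [2] concerns all strategies of the unmodified game, so the loop component of the values cannot be discarded. We borrow the additive view of paths, as well as the familiar encoding of colors by signed powers [15].

**D.** De Alfaro, Henzinger, and Majumdar [8] and Gimbert and Zielonka [12] obtain parity games as limits of games with several discount factors. The picture of vertices pulling with different strengths comes from there. An approximation would not suffice for us, since the CLG conditions depend on which values are *equal*. Our contribution is a system of maps, formula (2), that reproduces the discrete values exactly, ties included, and still satisfies the comparison principle.

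**E.** We claim no new running time. For a sharper analysis of the randomized algorithm of [2], see Zwick [21]. For recently announced polynomial bounds for parity games, obtained by other methods, see Comin [6] and the references there.

**Outline.** Section 2 recalls the CLG conditions. Section 3 derives them from a comparison principle. Section 4.1 states the theorem, and Section 4.2 proves it by verifying that principle. Sections 4.3 and 4.4 give two supplements, on winning strategies and on stopping stochastic games. No proof relies on a cited result.

## 2 Completely Local-Global Functions

The two definitions in this section are those of [2].

**Notational Conventions.** Throughout, $V$ is a finite set and $W$ is a linearly ordered set. Vectors in $W^V$ are compared componentwise, and minima of vectors are taken componentwise. We write $x<y$ if $x\le y$ and $x\ne y$. □

**Definition 2.1 (Hyperstructure)** A *hyperstructure* is a product $\mathcal P=\prod_{v\in U}\mathcal P_v$ of finitely many finite nonempty sets. Replacing each factor by a nonempty subset gives a *substructure*. Two points are *neighbors* if they differ in exactly one coordinate, and a *path* is a sequence of points in which consecutive points are neighbors. □

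Let $f$ map $\mathcal P$ to a partially ordered set, and let $\mathcal Q$ be a substructure. A point $\sigma\in\mathcal Q$ is a *local maximum* on $\mathcal Q$ if $f(\sigma')\le f(\sigma)$ for all its neighbors $\sigma'\in\mathcal Q$. It is a *global maximum* if this holds for all $\sigma'\in\mathcal Q$. Minima are defined by the reverse inequality.

**Definition 2.2 (CLG-function)** The function $f$ is *Completely Local-Global* if neighbors have comparable values and, on every substructure,

1. all local maxima and all local minima are global;
2. any two local maxima are joined by a path of local maxima, and any two local minima by a path of local minima. □

If $f$ is CLG and $h$ is strictly increasing, then $h\circ f$ is CLG. Indeed, since neighbors are comparable, the two functions have the same local extrema on every substructure, and global extrema remain global. Thus a componentwise order may be replaced by a lexicographic one, and a real vector by the sum of its entries.

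## 3 Operators with a Center

We first isolate the property of contractions that we need.

**Definition 3.1 (Center)** A vector $y$ is a *center* of an operator $T:W^V\to W^V$ if $Ty=y$ and, for all $x$,
$$x\le Tx\ \Longrightarrow\ x\le y,\qquad\qquad x\ge Tx\ \Longrightarrow\ x\ge y .$$
In particular, a center is the only fixed point of $T$. □

**Definition 3.2 (Separable family)** Let $\mathcal P=\prod_{v\in U}\mathcal P_v$ with $U\subseteq V$. A family $(T_\sigma)_{\sigma\in\mathcal P}$ of operators on $W^V$ is *separable* if $(T_\sigma x)(v)$ depends on $\sigma$ only through $\sigma(v)$ when $v\in U$, and does not depend on $\sigma$ when $v\notin U$. □

**Theorem 3.3 (Centers are CLG)** *If every operator $T_\sigma$ of a separable family has a center $f(\sigma)$, then $f$ is CLG.*

**Proof.** Fix $\sigma$ and put $x=f(\sigma)$. By Definition 3.1, for every $\sigma'$,
$$T_{\sigma'}x<x\Rightarrow f(\sigma')<x,\qquad T_{\sigma'}x=x\Rightarrow f(\sigma')=x,\qquad T_{\sigma'}x>x\Rightarrow f(\sigma')>x .$$
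If $\sigma'$ is a neighbor of $\sigma$, then $T_{\sigma'}x$ differs from $T_\sigma x=x$ in at most one coordinate, so one of the three cases occurs. Hence $f(\sigma')$ is comparable with $x$, and it compares with $x$ exactly as $T_{\sigma'}x$ does.

Let $\sigma$ be a local maximum on a substructure $\mathcal Q$, and let $\sigma'\in\mathcal Q$ be arbitrary. If $\sigma'(v)\ne\sigma(v)$, changing only $\sigma(v)$ to $\sigma'(v)$ gives a neighbor $\sigma''\in\mathcal Q$, and
$$(T_{\sigma'}x)(v)=(T_{\sigma''}x)(v)\le x(v).$$
In all other coordinates $T_{\sigma'}x$ agrees with $x$. Thus $T_{\sigma'}x\le x$, which gives $f(\sigma')\le x$. So $\sigma$ is a global maximum.

If $\sigma'$ is another local maximum, it is global too, so $f(\sigma')=x$. Then $T_\sigma$ and $T_{\sigma'}$ both fix $x$. By separability, so does $T_\rho$ whenever each coordinate of $\rho$ is taken from $\sigma$ or $\sigma'$. All such $\rho$ have value $x$. Changing $\sigma$ into $\sigma'$ one coordinate at a time therefore gives a path of maxima.

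For minima, reverse the inequalities. □

In a game, a strategy is evaluated against the best reply of the opponent. Centers survive this minimization.

**Lemma 3.4 (Optimal response)** *Let $V_0,V_1\subseteq V$ be disjoint, and let $\sigma$ and $\tau$ range over hyperstructures with coordinate sets $V_0$ and $V_1$. Suppose that $(T_{\sigma,\tau})$ is a separable family with centers $x^{\sigma,\tau}$. Put*
$$T_\sigma x=\min_\tau T_{\sigma,\tau}x,\qquad f(\sigma)=\min_\tau x^{\sigma,\tau}.$$
*Then $f(\sigma)=x^{\sigma,\tau}$ for some $\tau$, and $f(\sigma)$ is the center of $T_\sigma$. The family $(T_\sigma)$ is separable, so $f$ is CLG.*

**Proof.** Separability of $(T_\sigma)$ is immediate. The choices of $\tau$ act on different coordinates, so for each $x$ there is a single $\rho$ with $T_\sigma x=T_{\sigma,\rho}x$.

Let $y=x^{\sigma,\tau}$ be a minimal element among the finitely many centers with the given $\sigma$. Choose $\rho$ with $T_\sigma y=T_{\sigma,\rho}y$. Then $T_{\sigma,\rho}y\le T_{\sigma,\tau}y=y$, so $x^{\sigma,\rho}\le y$. Minimality forces equality, and hence $T_\sigma y=y$.

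If $x\le T_\sigma x$, then for every $\rho$ we have $x\le T_{\sigma,\rho}x$ and so $x\le x^{\sigma,\rho}$. Thus $x\le f(\sigma)$. Taking $x=y$ shows that $y=f(\sigma)$.

If $x\ge T_\sigma x$, choose $\rho$ with $T_\sigma x=T_{\sigma,\rho}x$. Then $x\ge x^{\sigma,\rho}\ge f(\sigma)$.

So $f(\sigma)$ is the center of $T_\sigma$, and Theorem 3.3 applies. □

It now suffices to understand what happens when *both* players have fixed their strategies.

## 4 Application to Games

### 4.1 Parity Games and Their Evaluations

**Definition 4.1 (Parity game)** A *parity game* $G$ consists of a finite directed graph on $V=V_0\uplus V_1$, in which every vertex has a successor, and a coloring $c:V\to\mathbb Z$. At a vertex of $V_i$, Player $i$ selects the next vertex of the play. An infinite play is won by Player 0 exactly when its largest recurring color is even. A *positional strategy* of Player $i$ fixes a successor for each vertex of $V_i$. □

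The positional strategies of Player 0 form a hyperstructure whose factors are the successor sets of the vertices in $V_0$.

Adding an even constant, we assume that all colors are positive. Fix any numbering $1,\dots,n$ of the vertices in order of nondecreasing color, and identify vertices with their numbers. These are the *tints* of [1], or the *relevance order* of [20]. Put $\varepsilon(v)=(-1)^{c(v)}$, and define the *reward order* by $u\prec v$ iff $\varepsilon(u)u<\varepsilon(v)v$. The larger of two vertices decides how they compare:
$$\text{if } u<v,\text{ then } u\prec v \text{ when } \varepsilon(v)=1,\text{ and } v\prec u \text{ when } \varepsilon(v)=-1. \tag{1}$$

A pair $\pi=(\sigma,\tau)$ of positional strategies is a map $\pi:V\to V$. The play $v_0=v$, $v_{i+1}=\pi(v_i)$ ends in a simple loop. The largest vertex of this loop is its *major*.

**Definition 4.2 (Evaluation [1])** Let $t$ be the major of the play from $v$ under $\pi$, and let $p$ be the first index with $v_p=t$. For each color $j$, let $m_j$ be the number of indices $i<p$ with $v_i>t$ and $c(v_i)=j$. The *value* of $v$ under $\pi$ is $(t,(m_j)_j,p)$. Values are compared lexicographically, larger being better for Player 0:

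1. first by $t$, in the order $\prec$;
2. then by the numbers $(-1)^jm_j$, from the highest color down;
3. finally by $-\varepsilon(t)p$.

The vector $f_G(\sigma)$ assigns to each vertex its least value under $(\sigma,\tau)$, over all positional $\tau$. □

The evaluation of Vöge and Jurdziński [20] records the *set* of vertices $v_i>t$, $i<p$, instead of the counts $m_j$. Of two such sets, the one containing the largest vertex of their symmetric difference is better if that vertex has even color, and worse otherwise. This is Definition 4.2 for the coloring $c'(v)=2v+(c(v)\bmod 2)$, which preserves the numbering and the parities and gives each vertex its own color. One proof therefore covers both evaluations.

**Theorem 4.3 ([2, Theorem 8.3])** *For every finite parity game $G$, and for the evaluation of either [1] or [20], the function $f_G$ is CLG on the hyperstructure of all positional strategies of Player 0.*

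### 4.2 Proof of Theorem 4.3

Put $N=n+1$. Let $W=V\times\mathbb Z$, ordered lexicographically with $\prec$ on the first factor. Thus $W$ consists of one copy of $\mathbb Z$ for each vertex, laid out in reward order. Let $z_v=(v,0)$, and define $\varphi_v:W\to W$ by
$$
\varphi_v(t,s)=
\begin{cases}
\bigl(t,\ s-\varepsilon(t)\bigr) & \text{if } v<t,\\[2pt]
\bigl(t,\ \operatorname{sgn}(s)\max(|s|-N,\,0)\bigr) & \text{if } v=t,\\[2pt]
\bigl(t,\ s+\varepsilon(v)N^{c(v)+1}\bigr) & \text{if } v>t.
\end{cases}
\tag{2}
$$
By (1), the three lines describe a single rule. *The map $\varphi_v$ moves a point within its copy of $\mathbb Z$ towards $z_v$, by $1$, $N$, or $N^{c(v)+1}$ steps, and stops if it reaches $z_v$.* Each $\varphi_v$ preserves every copy and is nondecreasing on it, so it is nondecreasing on $W$.

These maps compute the evaluation. In the notation of Definition 4.2, set
$$x^\pi(v)=\varphi_{v_0}\varphi_{v_1}\cdots\varphi_{v_{p-1}}(z_t). \tag{3}$$
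The vertices $v_0,\dots,v_{p-1}$ are distinct and different from $t$, so
$$x^\pi(v)=\Bigl(t,\ \sum_j(-1)^jm_jN^{j+1}-\varepsilon(t)\,q\Bigr),\qquad q=p-\sum_j m_j .$$
The digits $m_j$ and $q$ lie between $0$ and $N-1$. Hence two such sums with the same $t$ compare according to their highest differing signed digit. When all the $m_j$ agree, comparing $q$ is the same as comparing $p$. So (3) represents the values of Definition 4.2 with exactly the same order and the same equalities. We may therefore identify $f_G(\sigma)$ with $\min_\tau x^{\sigma,\tau}$.

The next lemma says that the largest vertex of a loop outpulls all the others.

**Lemma 4.4 (One turn around a loop)** *Let $u=u_0,u_1,\dots,u_{\ell-1}$ be distinct vertices, of which $u$ is the largest, and let $\Phi=\varphi_{u_0}\varphi_{u_1}\cdots\varphi_{u_{\ell-1}}$. Then*
$$\Phi(z_u)=z_u,\qquad \Phi(w)<w\ \text{ for } w>z_u,\qquad \Phi(w)>w\ \text{ for } w<z_u .$$

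**Proof.** Let $w=(t,s)$. None of the maps changes $t$.

If $t>u$, every $u_i$ is smaller than $t$. All the maps move the point one step in the same direction, which is the direction of $z_u$.

If $t<u$, then $\varphi_u$ moves the point $N^{c(u)+1}$ steps towards $z_u$. Every $u_i>t$ of color $c(u)$ moves it the same way. Each remaining vertex moves it at most $N^{c(u)}$ steps, since $c(u)\ge1$. There are fewer than $N$ remaining vertices, so the net movement is towards $z_u$.

If $t=u$, the maps $\varphi_{u_{\ell-1}},\dots,\varphi_{u_1}$ add to $s$ a number $\delta$ with $|\delta|<N$. Then $\varphi_u$ moves $s+\delta$ by $N$ steps towards $0$, stopping at $0$. For $s=0$ the result is $0$. For $s>0$ it is at most $\max(s+\delta-N,0)<s$. The case $s<0$ is symmetric. □

The middle line of (2) is the one choice that needs care. It would be natural to let $\varphi_t$ send its whole copy of $\mathbb Z$ to $z_t$, since a value is recorded only up to the first visit to $t$. But then every vertex of a loop, and not just its major, would give a fixed point of $\Phi$. A pull of $N$ steps is enough to cancel the smaller vertices and too weak to cancel a larger one.

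**Lemma 4.5 (Values are centers)** *The vector $x^\pi$ is the center of the operator $(T_\pi x)(v)=\varphi_v\bigl(x(\pi(v))\bigr)$.*

**Proof.** If $v$ is not the major of its play, (3) gives $x^\pi(v)=\varphi_v(x^\pi(\pi(v)))$. If $v$ is the major, let $\Phi$ be the composition along its loop, starting at $v$. Then (3) and Lemma 4.4 give
$$\varphi_v(x^\pi(\pi(v)))=\Phi(z_v)=z_v=x^\pi(v).$$
Thus $T_\pi x^\pi=x^\pi$.

Suppose $x\le T_\pi x$. Consider the play from $v$, with major $t=v_p$ and loop composition $\Phi$ starting at $t$. The maps are nondecreasing, so the inequalities $x(v_i)\le\varphi_{v_i}(x(v_{i+1}))$ can be chained. Around the loop they give $x(t)\le\Phi(x(t))$, whence $x(t)\le z_t$ by Lemma 4.4. Along the path to $t$ they give
$$x(v)\le\varphi_{v_0}\cdots\varphi_{v_{p-1}}(x(t))\le\varphi_{v_0}\cdots\varphi_{v_{p-1}}(z_t)=x^\pi(v).$$
The case $x\ge T_\pi x$ follows by reversing all inequalities. □

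The family $(T_\pi)$ is separable by its definition. Lemmas 4.5 and 3.4 now show that $f_G$ is CLG. **This proves Theorem 4.3.** □

**Remark 4.6** The evaluation is sometimes defined by a minimum over more objects, as in [11]. In the graph left by $\sigma$, one allows every simple path ending at a vertex that is the largest on some simple cycle. This gives the same vector. Every positional play supplies such a path. Conversely, $x=f_G(\sigma)$ is fixed by $T_\sigma$, so $x(v)\le\varphi_v(x(v'))$ on every edge $(v,v')$ of that graph. The chaining in Lemma 4.5 then bounds $x(v)$ by the value of any such path from $v$. □

### 4.3 Maxima Are Winning Strategies

The fact that maximizing $f_G$ solves the game [20, 1] was not used above. It follows from the same inequalities. A global maximum exists, because a strategy whose value is maximal among the finitely many values is a local maximum.

**Corollary 4.7** *Let $\sigma$ be a global maximum of $f_G$, and choose $\tau$ with $x^{\sigma,\tau}=f_G(\sigma)$. Then $\sigma$ wins from every vertex whose major under $(\sigma,\tau)$ has even color, and $\tau$ wins from every other vertex.*

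**Proof.** Put $x=f_G(\sigma)$, and let $\sigma',\tau'$ be positional. The proof of Theorem 3.3 gives $T_{\sigma'}x\le x$. The vector $T_{\sigma',\tau}x$ agrees with $T_{\sigma'}x$ on $V_0$ and with $x$ on $V_1$. Hence $T_{\sigma',\tau}x\le x$, and
$$x^{\sigma',\tau}\le x\le x^{\sigma,\tau'} .$$
Vertices of odd color precede those of even color in $\prec$, so the claim holds against positional opponents.

Other opponents do no better. In any play against $\sigma$ or $\tau$, the largest recurring vertex is the largest vertex of a simple cycle formed by edges of that play. The opponent can reach this cycle and follow it positionally, with the same winner. □

### 4.4 Stopping Simple Stochastic Games

The analogue of Theorem 4.3 for stochastic games is announced in [2] without proof. Section 3 gives it under the usual stopping assumption.

A *simple stochastic game* [7] is played on a finite graph with a 0-sink and a 1-sink. Every other vertex belongs to Max, to Min, or to chance, which selects one of two successors with equal probability. We allow any positive outdegree at the players' vertices. The game is *stopping* if, under every pair of positional strategies, a sink is reached with probability one from every vertex. Let $x^{\sigma,\tau}(v)$ be the probability of reaching the 1-sink from $v$.

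**Theorem 4.8** *In a stopping simple stochastic game, the function $f(\sigma)=\min_\tau x^{\sigma,\tau}$ on the positional strategies of Max is CLG. So is $\sigma\mapsto\sum_v f(\sigma)(v)$.*

**Proof.** Let $V$ be the set of non-sinks and $W=\mathbb R$. Let $(T_{\sigma,\tau}x)(v)$ be the expectation of $x$ after one move from $v$, the sinks counting as $0$ and $1$. These operators are monotone, form a separable family, and fix the vectors $x^{\sigma,\tau}$. Since the game is stopping, $T_{\sigma,\tau}^kx\to x^{\sigma,\tau}$ for every $x$.

If $x\le T_{\sigma,\tau}x$, the iterates are nondecreasing, so $x\le x^{\sigma,\tau}$. The reverse implication is symmetric. Thus $x^{\sigma,\tau}$ is a center, and Lemma 3.4 applies. The claim about the sum follows from the observation after Definition 2.2. □

The stopping assumption cannot be dropped. Take two Max vertices, each with one edge to the other and one to the 1-sink. The strategy sending both to the sink has the same value as its two neighbors, so it is a local minimum. The strategy sending each vertex to the other is strictly worse.

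## 5 Conclusions

The CLG property of the two discrete evaluations comes from one fact about a single loop: composing the maps (2) around it moves every other point towards the point of its major. That fact makes the value of a pair of strategies a center. Minimizing over the opponent preserves centers, and the centers of a separable family form a CLG-function. Only the first of these steps is specific to parity games. For stopping stochastic games it is replaced by the convergence of an absorbing Markov chain.
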